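# Learning Functions from Examples under Any Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn a function with $n$-bit values, when a prediction counts as correct if it is close to the true value in a given metric. We define a dimension for families of functions that tests shattering at $J$ scales of distance. For every metric, a family of dimension $d$ can be learned with error and failure probability $1/h$ from $O(h(dJn^{1/J}+\log h))$ examples. For the Hamming metric this is optimal up to a constant factor, for every fixed $J$. The case $J=1$ extends Natarajan's bound, which is linear in $n$, from the discrete metric to all metrics with no loss. For the discrete metric every $J$ is available, and the factor $n$ falls to $\log n$.

## 1. Introduction

The main theorem of [Natarajan 1987] says that a family of length-preserving functions on strings can be learned from polynomially many examples exactly when its dimension is polynomial. The later form of the theorem [Natarajan 1989] uses what is now called the Natarajan dimension $d$. It gives $O(h(dn+\log h))$ examples for $n$-bit strings, with error and failure probability $1/h$. In these results a prediction with one wrong bit is as bad as any other wrong prediction. The 1987 report remarks that other metrics can be treated as well, but gives no dimension or bound for them. We ask what the theorem becomes for a general metric, and when its factor $n$ is needed.

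For the discrete metric, the bounds of [Ben-David et al. 1995, Daniely et al. 2015] retain the factor $n$, as the logarithm of the number of possible values. Some dependence on $n$ is unavoidable [Brukhim et al. 2022]. The optimal number of examples is now known in terms of another parameter, the DS dimension [Hanneke et al. 2024, Pabbaraju 2026]. The best published bound we know on that parameter in terms of $d$ is again $O(dn)$; see [Hanneke et al. 2026]. Both dimensions count every difference between two values, however small, so neither can take advantage of a tolerance.

For positive tolerance, a scaled Natarajan dimension gives lower bounds [Simon 1997], and one-inclusion graphs characterize the learnable real-valued families [Attias et al. 2023]. The usual route from scaled shattering to upper bounds is the counting argument of [Alon et al. 1997]. It costs the square of the logarithm of the number of values, here $n^2$.

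We start with an example showing that the factor $n$ is really needed under the Hamming metric. We then define a dimension with $J$ scales and prove our main result, Theorem 1: under any metric,

$$O\big(h\,(d\,J\,n^{1/J}+\log h)\big)$$

examples suffice. The proof applies equally to continuous spaces of values.

Finally we look at two familiar metrics. For the discrete metric, the theorem replaces $dn$ by $d\log n$. For the Hamming metric, Theorem 2 gives the lower bound $\Omega(h(d\,n^{1/J}/J+\log h))$. Thus the dependence on $n$, $d$ and $h$ is settled for each fixed $J$. We do not settle the dependence on $J$, and we do not show that $\log n$ is optimal for the discrete metric.

The proof draws on the one-inclusion predictor [Haussler et al. 1994], its list version [Brukhim et al. 2022, Charikar & Pabbaraju 2023], multiplicative weights [Littlestone & Warmuth 1994], and searching with erroneous answers [Rivest et al. 1980]. Its central step splits a list of candidate values into well-separated sets and a remainder. Examples let us thin out the separated sets, while the remainder can be covered by a few balls at the next scale.

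## 2. Nearly Correct Answers: An Example

Suppose that an $n$-bit answer is accepted if at most $n/4$ of its bits are wrong.

**Example:** Let there be $D=n/4$ inputs. A function is specified by bits $c_i$ and $s_{il}$, for $1\le i,l\le D$ and $l\ne i$, subject to

$$s_{il}+s_{li}=c_ic_l \pmod 2.$$

Its value at input $i$ consists of the $D-1$ bits $s_{il}$, followed by enough copies of $c_i$ to fill $n$ places.

Two values at $i$ that are more than $n/4$ apart have different bits $c_i$. Take such a pair of values at $i$, and another at $l$. The family cannot realize all four combinations, because adding the four equations would give $0=1$. So no two inputs are shattered with distant values.

On the other hand, we can flip $c_i$ and adjust the bits $s_{il}$ without changing the value at any other input. A learner therefore finds out nothing about $c_i$ until it sees input $i$, and it needs $\Omega(n)$ examples. •

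The bits $s_{il}$ prevent shattering with distant values, but they can themselves be shattered at a finer scale. Preventing that in the same way takes a second layer of about $D^2$ bits, which leaves room for only $\sqrt n$ inputs. Theorem 1 shows that no construction can do substantially better.

## 3. Preliminaries

Let $X$ be a countable set, $(Y,\rho)$ a metric space, and $F$ a nonempty family of functions from $X$ to $Y$. The main case is $X=Y=\Sigma^n$, where $\Sigma=\{0,1\}$.

Each call of the routine EXAMPLE returns $(x,f(x))$. Here $f\in F$ is the unknown target, and $x$ is drawn independently from an unknown distribution $P$. The *error* of a function $g$ at *tolerance* $\gamma$ is

$$P\{x:\rho(g(x),f(x))>\gamma\}.$$

Given $h\ge2$, an algorithm *learns $F$ at tolerance $\gamma$* if, for all $f$ and $P$, it outputs a function of error at most $1/h$ with probability at least $1-1/h$. The algorithm may toss coins, and we count only its calls of EXAMPLE. Unlike [Natarajan 1987], we do not require the output to belong to $F$. With that requirement the factor $n$ cannot be improved even for the discrete metric [Daniely & Shalev-Shwartz 2014].

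Let $H\subseteq V_1\times\dots\times V_w$, where the $V_i$ are finite. A *box* of $H$ on a set $S$ of coordinates is a choice of two elements of $V_i$ for each $i\in S$, such that all $2^{|S|}$ combinations occur as restrictions of members of $H$. Its *size* is $|S|$.

We use two published results.

**Fact 1** [Haussler & Long 1995]: If every $V_i$ has $k$ elements and $H$ has no box of size greater than $e$, then $|H|\le\sum_{i\le e}\binom wi\binom k2^i$.

**Fact 2** [Aden-Ali et al. 2023]: Consider a loss with values in $[0,1]$, and a predictor that is symmetric in its training examples. Suppose that on every sample labelled by a member of $F$, the losses incurred in predicting each example from the others add up to at most $M$. Draw $m$ independent examples, with $m$ divisible by 4, and train the predictor on the first $t$ of them for each $m/4\le t<m$. With probability at least $1-\delta$, the average expected loss of these predictors on a fresh example is $O((M+\log(2/\delta))/m)$.

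## 4. Learning within a Tolerance

### 4.1 The Dimension

Fix *scales* $0\le\alpha_0\le\alpha_1\le\dots\le\alpha_J=\gamma$, where $J\ge1$. We call $j\in\{1,\dots,J\}$ a *rank*. A subset of $Y$ is *$j$-separated* if any two of its elements are more than $\alpha_j-\alpha_{j-1}$ apart.

A *menu* is a triple $(x,j,V)$, where $x\in X$ and $V$ is a finite, nonempty, $j$-separated set. A sequence of menus $(x_i,j_i,V_i)$ with $|V_i|=2$ is *shattered* by $F$ if, for every choice of $z_i\in V_i$, some $g\in F$ satisfies

$$\rho(g(x_i),z_i)\le\alpha_{j_i-1}\quad\text{for all } i. \tag{1}$$

The *dimension* of $F$ at these scales is the greatest length of a shattered sequence.

We allow the inputs $x_i$ to repeat, although they cannot do so when (1) demands exact agreement. Two cases of this kind deserve mention.

(a) Let $J=1$ and $\alpha_0=0$. The dimension is the greatest number of inputs that can be shattered exactly, using two values more than $\gamma$ apart at each. We call it the *$\gamma$-dimension*.

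(b) Let all the $\alpha_j$ be zero. The dimension is the Natarajan dimension, whatever $J$ is.

### 4.2 Choosing from Menus

Let $H\subseteq V_1\times\dots\times V_w$, and give each coordinate $i$ a positive integer *quota* $r_i$. An *$i$-line* is a maximal set of members of $H$ that agree outside coordinate $i$.

We say that $H$ *branches* on the empty set if $H$ is nonempty. It branches on a set $S$ with largest element $i$ if, for more than $r_i$ values $v$, the set $\{z\in H:z_i=v\}$ branches on $S-\{i\}$. By induction, branching is preserved when $H$ is enlarged or $S$ is replaced by a subset.

The first lemma adapts the shifting arguments of [Haussler 1995, Charikar & Pabbaraju 2023] to unequal quotas. Its description of the shifted set is that of the "lex game" [Felszeghy et al. 2006].

**Lemma 1:** Let $K$ be an integer, and suppose $H$ branches on no set of more than $K$ coordinates. Then we can reject members from lines so that each $i$-line keeps at most $r_i$ members, and each member of $H$ is rejected from at most $K$ lines.

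**Proof:** For an $i$-line $\Lambda$, put $e_\Lambda=\max(|\Lambda|-r_i,0)$. Let $e(H)$ be the sum of $e_\Lambda$ over all lines in all directions. We first show that $e(H)\le K|H|$.

Identify $V_i$ with $\{0,\dots,|V_i|-1\}$. To *shift* coordinate $a$, replace the $a$-th entries in each $a$-line $\Lambda$ by $0,\dots,|\Lambda|-1$. This preserves $|H|$ and the sizes of the $a$-lines.

Now let $i\ne a$, and fix all coordinates other than $a$ and $i$. We obtain a 0-1 matrix whose rows are $i$-lines and whose columns are $a$-lines. The contribution of its rows to $e(H)$ is

$$\max_Q\ \big((\text{number of ones in }Q)-r_i|Q|\big),$$

where $Q$ ranges over sets of rows. Shifting moves the ones to the top of each column. Afterwards the top $|Q|$ rows hold at least as many ones as $Q$ held before. Hence shifting does not decrease $e$.

Let $H^a$ result from shifting coordinates $1,\dots,a$ in turn. We claim that for every $z\in H^a$,

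$$\{y\in H:y_i=z_i\text{ for all }i>a\}\quad\text{branches on}\quad\{i\le a:z_i\ge r_i\}.$$

This is clear for $a=0$. If $z\in H^a$ with $a>0$, then at least $z_a+1$ values can be substituted for $z_a$ to give a member of $H^{a-1}$. Apply the claim to each of these members. If $z_a\ge r_a$, the definition of branching gives the claim for $z$. Otherwise any one of them gives it.

So each $z\in H^w$ has at most $K$ entries with $z_i\ge r_i$. An $i$-line of $H^w$ has at most $r_i$ members with $z_i<r_i$. Therefore $e(H)\le e(H^w)\le K|H|$. The same argument gives $e(H')\le K|H'|$ for every $H'\subseteq H$.

Form a network with an arc of capacity $e_\Lambda$ from the source to each line $\Lambda$, an arc of capacity 1 from each line to each of its members, and an arc of capacity $K$ from each member to the sink. If $H'$ is the set of members on the source side of a cut, the capacity of that cut is at least

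$$K|H'|+\sum_\Lambda\min(e_\Lambda,|\Lambda-H'|)=K|H'|+e(H)-e(H')\ge e(H).$$

Hence there is an integral flow of value $e(H)$. Reject $z$ from $\Lambda$ when the arc from $\Lambda$ to $z$ carries flow. •

Fix an integer $b\ge17$. We will use sets of three kinds:

- a *trivial* set has one element and quota 1;
- a *small* set has two elements and quota 1;
- a *large* set has $r^2$ elements and quota $r$, where $r=2^{b^s}$ for some integer $s\ge1$.

Large sets of very different sizes will occur together. The next lemma shows that this costs only a constant factor.

**Lemma 2:** Order the coordinates so that $|V_i|$ is nondecreasing, and suppose $H$ branches on $S$.

(a) If every $V_i$ is trivial or small, $H$ has a box of size $|S|$.

(b) If every $V_i$ is trivial or large, $H$ has a box of size at least $|S|/32$.

**Proof:** A trivial coordinate cannot belong to $S$. Part (a) now follows from the definition of branching.

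For (b), group the coordinates of $S$ by quota, and let $g_s$ of them have quota $2^{b^s}$. Call a nonempty group *heavy* if

$$g_sb^s\ge8\sum_{s'<s}g_{s'}b^{s'}.$$

The other groups together contain at most $8\sum_{s'}g_{s'}\sum_{s>s'}b^{s'-s}\le 8|S|/(b-1)\le|S|/2$ coordinates.

It therefore suffices to prove the following by induction on $p$. If a set branches on the union $T$ of the first $p$ heavy groups, then it has a box of size at least $|T|/16$ within $T$. The case $p=0$ is clear.

Write $T=T_0\cup G$, where $G$ is the last of these groups. Let $G$ have $g$ coordinates, each of quota $r$. Unwinding the definition of branching through $G$ gives more than $r^g$ assignments to $G$ whose extensions branch on $T_0$. By induction, the extensions of each such assignment have a box of size at least $|T_0|/16$ within $T_0$.

Since $G$ is heavy, the number of possible boxes within $T_0$ is at most

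$$\prod_{i\in T_0}\Big(1+\binom{r_i^2}{2}\Big)\le\prod_{i\in T_0}r_i^4\le r^{g/2}.$$

So some set $A$ of at least $r^{g/2}$ assignments to $G$ shares one box within $T_0$. Let $e$ be the size of the largest box of $A$. By Fact 1, and because $r\ge16$,

$$r^{g/2}\le|A|\le2^gr^{4e}\le r^{g/4+4e}.$$

Thus $e\ge g/16$. This box of $A$, together with the shared box, is a box of size at least $|T|/16$. •

A *marked example* for $f$ is a menu $(x,j,V)$ together with a *mark* $z\in V$ such that $\rho(f(x),z)\le\alpha_{j-1}$. Every example yields a trivial marked example, with $j=1$ and $V=\{f(x)\}$.

A *selector* assigns to each menu a subset of $V$ whose size is the quota of $V$. It *misses* a marked example if this subset omits the mark.

**Lemma 3:** Let $F$ have dimension at most $d$. There is a randomized procedure that builds a selector from $w$ marked examples, with the following property. Suppose these and one further marked example for $f\in F$ are independent and identically distributed. Then the further example is missed with probability at most

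(a) $d/(w+1)$, if all menus are trivial or small;

(b) $32d/(w+1)$, if all menus are trivial or large.

**Proof:** Put $K=d$ in case (a) and $K=32d$ in case (b). For a sequence of $w+1$ menus of the permitted kinds, let $H$ consist of the vectors $z\in\prod_iV_i$ that satisfy (1) for some $g\in F$. A box of $H$ gives a shattered sequence, so it has size at most $d$. By Lemmas 2 and 1, applied after sorting the coordinates, $H$ has a rejection scheme that rejects each member at most $K$ times. Fix one such scheme for each sequence of menus.

The procedure draws $p$ uniformly from $\{1,\dots,w+1\}$. Given a menu, the selector inserts it at position $p$ among the $w$ training menus. The training marks determine a $p$-line of the resulting set $H$, possibly empty. The selector returns the $p$-th entries of the members kept in this line, padded to the quota if necessary.

When the further example is inserted, the whole sequence consists of independent, identically distributed marked examples, and is independent of $p$. Its vector of marks belongs to $H$, as witnessed by $f$. A miss requires this vector to be rejected from its $p$-line, which holds for at most $K$ values of $p$. •

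### 4.3 Learnability

We can now prove the main result.

**Theorem 1:** Let $F$ have dimension at most $d$ at the scales $\alpha_0\le\dots\le\alpha_J=\gamma$. Suppose $Y$ is covered by at most $2^n$ closed balls of radius $\alpha_0$, as it always is when $Y=\Sigma^n$. Let $d,n\ge1$. Then $F$ can be learned at tolerance $\gamma$ from

$$O\big(h\,(d\,J\,n^{1/J}+\log h)\big)$$

examples. The implied constant is absolute.

**Proof:** Let $Y_0$ be the set of centres of the covering balls, in some fixed order. Put

$$b=\max(17,\lceil n^{1/J}\rceil),\qquad r_j=2^{b^{J-j}}\ \ (0\le j<J),\qquad B=2b(J-1),\qquad R=50bJ.$$

From here on, the subscript of $r_j$ refers to a scale. We first construct an algorithm with small expected error. It works in two stages, and builds one selector from $w$ fresh examples in each round.

*First stage: shortening the lists.* A *state* is a pair $(j,L)$, where $j$ is a rank and $L\subseteq Y_0$. It is *valid at $x$* if some element of $L$ is within $\alpha_{j-1}$ of $f(x)$. The initial state $(1,Y_0)$ is valid everywhere.

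For each state with $j<J$, fix a decomposition of $L$ as follows. Remove disjoint $j$-separated sets of size $r_j^2$ for as long as possible, and call them *blocks*. These are large sets of quota $r_j$. Let $N$ be a maximal $j$-separated subset of the remainder. Then $|N|<r_j^2$, and every element of the remainder is within $\alpha_j-\alpha_{j-1}$ of an element of $N$.

Given a selector $\sigma$ and an input $x$, this state has three successors:

- *stay:* $(j,L)$;
- *shrink:* $(j,L')$, where $L'$ is the union of $\sigma(x,j,V)$ over the blocks $V$, so that $|L'|\le|L|/r_j$;
- *coarsen:* $(j+1,N)$.

A state of rank $J$ is its own only successor.

Knowing $f(x)$, one can follow a distinguished sequence of states, which we call the *true path* of $x$. In a valid state $(j,L)$ with $j<J$, let $z$ be the first element of $L$ within $\alpha_{j-1}$ of $f(x)$.

- If $z$ is in the remainder, the path coarsens.
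- If $z$ is in a block $V$, then $x$ supplies the menu $(x,j,V)$ with mark $z$. The path stays if the selector misses this marked example, and shrinks otherwise.

In the first case, and at rank $J$, the input $x$ supplies a trivial marked example. By the triangle inequality, every state on the true path is valid. The marked example supplied in a round depends only on $(x,f(x))$ and the selectors of earlier rounds.

This stage lasts $2B$ rounds. Let $L^*(x)$ be the union of the lists in all states of rank $J$ reached by any of the at most $3^{2B}$ sequences of successors. If this union is empty, add an arbitrary element of $Y_0$. The set $L^*(x)$ can be computed without knowing $f(x)$.

A list enters rank $j$ with at most $r_{j-1}^2$ elements. Consequently

$$|L^*(x)|\le3^{2B}\,2^{2b}\le e^{5bJ}=e^{R/10}. \tag{2}$$

*Second stage: choosing a value.* For each $x$, give each $y\in L^*(x)$ the initial weight $q(y)=1$. In each round, assign a number $\mu(y,y')\ge0$ to each unordered $J$-separated pair in $L^*(x)$, subject to

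$$\sum_{y'}\mu(y,y')\le q(y)\quad\text{for every }y.$$

Choose these numbers by a fixed rule so that their total is as large as possible. Call $y$ *slack* if its inequality is strict. By maximality, any two values that are slack in the same round are within $\alpha_J-\alpha_{J-1}$ of each other.

The selector of the round picks a winner from each menu $(x,J,\{y,y'\})$. For all these pairs simultaneously, move weight $\mu(y,y')/2$ from the loser to the winner. The weights remain positive, and their total remains $|L^*(x)|$. Again no knowledge of $f(x)$ is used.

Let $z(x)$ be the first element of $L^*(x)$ within $\alpha_{J-1}$ of $f(x)$, if there is one. With probability $\mu(z(x),y)/q(z(x))$, the input $x$ supplies the menu $(x,J,\{z(x),y\})$ with mark $z(x)$. With the remaining probability, or if $z(x)$ does not exist, it supplies a trivial marked example.

**Algorithm 1**

```
Input: number of examples m.
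begin
  w := floor(m / (54bJ)).
  for each of the 2B rounds of the first stage,
      and then each of the R rounds of the second stage, do
    Call EXAMPLE w times.
    Form the marked examples these supply in the current round.
    Build the selector of the round from them, by Lemma 3.
  od
  Output g, where g(x) is an element of L*(x) that was slack in
  more than R/2 rounds, or any value if there is no such element.
end
```

There are at most $54bJ$ rounds, so at most $m$ examples are used.

*Expected error.* Draw a test input $x$ from $P$. Conditionally on the selectors of earlier rounds, the marked examples supplied by $x$ and by the $w$ fresh inputs are independent and identically distributed. Lemma 3 therefore applies in every round.

Suppose $J>1$. A list enters rank $j<J$ with at most $r_{j-1}^2=r_j^{2b}$ elements, so it has no blocks after $2b-1$ shrinks. Hence the true path reaches rank $J$ within $B$ rounds that are not misses. If it has not done so by the end of the first stage, there were more than $B$ misses. The expected number of misses is at most $2B\cdot32d/(w+1)$. By Markov's inequality,

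$$\Pr[z(x)\text{ does not exist}]\le\frac{64d}{w+1}. \tag{3}$$

If $J=1$, then $L^*(x)=Y_0$ and $z(x)$ always exists.

Now suppose $z=z(x)$ exists. In round $t$ of the second stage, let $\lambda_t$ be the sum of $\mu(z,y)/q(z)$ over the pairs in which $z$ loses. Put $\lambda_t=0$ if $z$ does not exist. Given $x$ and the selectors through round $t$, this is the probability that the marked example supplied by $x$ is missed. So $\mathbb E\lambda_t\le d/(w+1)$.

If $z$ is not slack, its weight is multiplied by $3/2-\lambda_t$. If it is slack, its weight is multiplied by at least $1-\lambda_t/2$. On $[0,1]$, concavity of the logarithm gives

$$3/2-\lambda\ge(3/2)\,3^{-\lambda}\qquad\text{and}\qquad 1-\lambda/2\ge3^{-\lambda}.$$

If $z$ is slack in at most $R/2$ rounds, we compare its final weight with (2) and obtain

$$(3/2)^{R/2}\,3^{-\sum_t\lambda_t}\le e^{R/10}.$$

This forces $\sum_t\lambda_t>R/11$, an event of probability at most $11d/(w+1)$.

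Otherwise $z$ and $g(x)$ are each slack in more than half of the rounds, so they are slack in a common round. Then

$$\rho(g(x),f(x))\le(\alpha_J-\alpha_{J-1})+\alpha_{J-1}=\gamma.$$

Adding (3), and using $w+1\ge(m+1)/(54bJ)$, we find that for all $f$, $P$ and $m$ the expected error is at most

$$\frac{75d}{w+1}\le\frac{M_0}{m+1},\qquad\text{where } M_0=4050\,dbJ=O(dJn^{1/J}). \tag{4}$$

*Confidence.* The remaining steps are standard; compare [Daniely & Shalev-Shwartz 2014, Pabbaraju 2026]. Given $m$ examples, let $A$ draw $m$ of them uniformly with replacement and run Algorithm 1 on the result. The algorithm $A$ is symmetric in its examples.

Take any $m+1$ examples of a member of $F$. Let $p_i$ be the probability that $A$ errs on example $i$ when trained on the others. Apply (4) to the uniform distribution on these examples. Index $i$ is absent from $m$ draws with probability $(1-1/(m+1))^m\ge1/e$, and given this event the draws are uniform on the other indices. Hence $\sum_ip_i\le eM_0$.

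Regard the prediction of $A$ as a distribution on $Y$, whose loss is its probability of falling outside the tolerance. By Fact 2, $O(h(M_0+\log h))$ examples bring the average expected error over the prefixes down to $1/(4h)$, with probability at least $1-1/(3h)$. In that case, running $A$ on a random one of these prefixes gives a function of error at most $1/(2h)$ with probability at least $1/2$. Among $\lceil\log_2 3h\rceil$ independent runs, at least one gives such a function with probability at least $1-1/(3h)$.

Test these candidates on $O(h\log h)$ further examples, and output the best. By Chernoff bounds, with probability at least $1-1/(3h)$, every candidate of error at most $1/(2h)$ has test error below $3/(4h)$, and every candidate of error above $1/h$ has test error above $3/(4h)$. The three failure probabilities add up to at most $1/h$. •

One scale gives both directions of Natarajan's theorem for a general metric, up to a factor of two in the tolerance.

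**Corollary 1:** Let $Y=\Sigma^n$ carry any metric, and let $F$ have $\gamma$-dimension $d\ge1$. Then $O(h(dn+\log h))$ examples suffice at tolerance $\gamma$. For $h\ge8$, more than $d/2$ examples are necessary at tolerance $\gamma/2$.

**Proof:** The upper bound is Theorem 1 with $J=1$ and $\alpha_0=0$.

For the lower bound, let $P$ be uniform on $d$ shattered inputs, and choose the target's pattern on them uniformly. With at most $d/2$ examples, each input is unseen with probability at least $1/2$. No answer is within $\gamma/2$ of both values at that input. So the expected error is at least $1/4$, and the error exceeds $1/8$ with probability at least $1/7$. •

## 5. Functions into Continuous Spaces

Theorem 1 places no restriction on $Y$ beyond the size of a cover. It therefore applies to vector-valued functions.

**Corollary 2:** Let $Y$ be the unit ball of a norm on $\mathbb R^p$, let $0<\gamma\le1$, and let $F$ have dimension at most $d$ at the scales $\alpha_j=16^{j-J}\gamma$, where $d\ge1$. Then $F$ can be learned at tolerance $\gamma$ from

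$$O\Big(h\big(dJ\,(p\log_2(3/\gamma))^{1/J}+\log h\big)\Big)$$

examples.

**Proof:** A comparison of volumes shows that $(3/\alpha_0)^p$ balls of radius $\alpha_0$ cover $Y$. So we may take $n=\lceil p(4J+\log_2(3/\gamma))\rceil\le6Jp\log_2(3/\gamma)$. Finally, $(6J)^{1/J}\le6$. •

For fixed $\gamma$, take $J$ about $\log p$. If the dimension is at most $d$ at these scales, of which the smallest is polynomial in $1/p$, then the number of examples grows only logarithmically with the number of output coordinates.

## 6. Two Familiar Metrics

### 6.1 The Discrete Metric

This is the setting of [Natarajan 1987]. We may take all the scales to be zero, and then the dimension does not depend on $J$.

**Corollary 3:** Let $n\ge2$. A family with values in $\Sigma^n$ and Natarajan dimension $d\ge1$ can be learned at tolerance zero from $O(h(d\log n+\log h))$ examples.

**Proof:** Apply Theorem 1 with $J=\lceil\log_2n\rceil$, so that $n^{1/J}\le2$. •

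### 6.2 The Hamming Metric

We now iterate the example of Section 2. The equation used in each layer is that of point-line incidence over a finite field. The final probabilistic argument follows [Ehrenfeucht et al. 1989].

**Theorem 2:** Let $n\ge4\cdot16^J$ and $J\le d\le2^n/n$. Give $\Sigma^n$ the Hamming metric and the scales $\alpha_j=16^{j-J}n/4$. There is a family of functions from $\Sigma^n$ to $\Sigma^n$, of dimension at most $d$, such that for every $h\ge8$, learning it at tolerance $n/4$ requires at least

$$\max\Big(\frac{h\,d\,n^{1/J}}{4096\,J},\ \frac h3\ln\frac h2\Big)$$

examples.

**Proof:** Put $D=\lfloor\alpha_0^{1/J}\rfloor$. Since $\alpha_0\ge1$, we have $D\ge1$ and $D\ge n^{1/J}/128$. We first build a family on the inputs $1,\dots,D$.

*The layers.* The data at input $i$ consist of layers $J,J-1,\dots,0$. Write $U_i^j$ for the concatenation of layers $J,\dots,j$. It has $D^{J-j}$ bits, and we regard it as an element of the field with $2^{D^{J-j}}$ elements.

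Layer $J$ is a single bit. For $1\le j\le J$, layer $j-1$ consists of $D-1$ elements $s^j_{il}$ of the field containing $U_i^j$, one for each $l\ne i$. We admit all choices of data that satisfy

$$s^j_{il}+s^j_{li}=U_i^j\,U_l^j\qquad(i\ne l,\ 1\le j\le J). \tag{5}$$

The all-zero data are admissible. Given admissible data, keep them fixed at every input other than $i$, and choose the top bit at $i$ freely. Then (5) determines the remaining layers at $i$ one after another. So there are exactly two admissible completions at $i$, and their top bits differ.

*The encoding.* For $0\le j<J$, choose greedily a binary code of length $n_j=\lceil8\alpha_j\rceil\le9\alpha_j$ whose words are more than $n_j/4\ge2\alpha_j$ apart. A ball of radius $n_j/4$ contains at most $2^{7n_j/8}$ words, so the code has at least $2^{\alpha_j}$ words. Layer $j$ has at most $D^J\le\alpha_j$ bits, and we encode it with this code.

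For $1\le j\le J$, the codes for the layers below $j$ have total length at most $10\alpha_{j-1}$. In particular, all of them together occupy fewer than $n/4$ places. Fill the remaining places with copies of the top bit. This defines the value at $i$. The encoding has three properties:

(i) Values at most $2\alpha_{j-1}$ apart have the same $U^{j-1}$.

(ii) Values more than $10\alpha_{j-1}$ apart have different $U^j$.

(iii) Values with different top bits are more than $n/2$ apart.

*The dimension.* We show that no two menus of the same rank $j$ are shattered. The two elements of such a menu are more than $15\alpha_{j-1}$ apart.

Suppose first that the menus have the same input. Fix an element of the second menu. By (1), both elements of the first are within $2\alpha_{j-1}$ of it, which is impossible.

Suppose instead that the inputs are $i\ne l$, and take four functions that witness the shattering. By (i), $U_i^{j-1}$ depends only on the choice made from the menu at $i$. Values belonging to the two different choices are more than $13\alpha_{j-1}$ apart. By (ii), they give two different values $u,u'$ of $U_i^j$. The same holds at $l$, giving $v\ne v'$.

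Add equation (5) over the four functions. Each term on the left occurs twice, so

$$0=(u+u')(v+v').$$

This is impossible in a field of characteristic two. Hence a shattered sequence has at most one menu of each rank, and the dimension is at most $J$.

Now take the product of $\lfloor d/J\rfloor$ copies of this family on disjoint sets of inputs. It uses $N=\lfloor d/J\rfloor D$ inputs, where

$$\frac{d\,n^{1/J}}{256J}\le N<2^n.$$

Let every function take the value $0^n$ at all other inputs. No menu at those inputs is shattered, so the product has dimension at most $d$.

*The number of examples.* Choose the target uniformly from the family. Give each of the $N$ inputs probability $8/(hN)$, and put the remaining probability on one other input.

With at most $hN/16$ examples, each of the $N$ inputs is unseen with probability at least $1/2$. Given the target's values everywhere else, its two possible values at an unseen input are equally likely. By (iii), no answer is within $n/4$ of both.

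The error on these $N$ inputs therefore has mean at least $2/h$, and it never exceeds $8/h$. It follows that it exceeds $1/h$ with probability at least $1/7>1/h$. So the algorithm fails on some target, which proves the first bound.

For the second bound, take two functions that differ at just one input. Give that input probability $2/h$, and put the rest on another input. After $m$ examples, the algorithm fails on one of the two functions with probability at least $\frac12(1-2/h)^m$. This is at most $1/h$ only if $m\ge(h/3)\ln(h/2)$. •

**Remarks** Lowering $\alpha_0$ to zero cannot increase the dimension. The case $J=1$ therefore shows that the upper bound in Corollary 1 is optimal. More generally, fix $J$ and take the other parameters as in Theorem 2. The worst-case number of examples over families of dimension at most $d$ is then

$$\Theta\big(h\,(d\,n^{1/J}+\log h)\big).$$

## 7. Conclusion

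We have extended Natarajan's theorem to arbitrary metrics and determined how the length of the values enters it. A bound on shattering at one scale gives a factor $n$. A bound at a fixed number $J$ of scales gives a factor $n^{1/J}$, and the Hamming metric shows that this cannot be improved.

Our upper and lower bounds differ by a factor of order $J^2$ when $J$ grows. The lower bound also needs distinct scales, so it does not decide whether $\log n$ is necessary for the discrete metric. Finally, we have bounded only the number of examples, and make no claim that the algorithm runs in polynomial time.
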